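# Portfolio Selection under Penalized Mean–Covariance Uncertainty: An Exact Conic Reformulation for Piecewise-Linear Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** In the portfolio model of Li and Kwon, an adversary may move the mean and covariance of returns out of a confidence region by paying a penalty. They evaluate the model in polynomial time for a fixed size of the move, and obtain a semidefinite program after replacing the covariance by a second moment about a fixed point. We keep the covariance, which makes the adversary's problem nonconcave. The disutility is convex and piecewise linear, and the matrix norm satisfies a condition met by all unitarily invariant and entrywise $\ell_p$ norms. For every piecewise-linear penalty given by its vertices and edges, convex or not, we derive an exact conic reformulation. It adds $O(J)$ second-order cone constraints per vertex and edge to the usual worst-case mean and volatility constraints, where $J$ is the number of pieces of the disutility. For sums of explicitly given polyhedral and ellipsoidal norms, we solve the whole model in time polynomial in the input size and $\log(1/\varepsilon)$, under standard oracle assumptions. Without the norm condition, or with an implicitly given penalty, the model is NP-hard. The reformulation also covers polytopes of $K$ mean–covariance scenarios with $O(K^2J)$ cones, and we show that $K^2/4$ cones can be necessary when $J=2$.

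**Keywords** Portfolio selection · Distributionally robust optimization · Penalty method · Second-order cone programming

## 1 Introduction

An investor who knows only the mean and covariance of returns can judge a portfolio by the worst distribution with those moments. This idea goes back to Scarf [21]. Popescu [16] reduced the portfolio problem to a univariate one, and Natarajan, Sim, and Uichanco [13] wrote it as a second-order cone program (SOCP) for piecewise-linear utilities. Since moments have to be estimated, El Ghaoui, Oks, and Oustry [6] and Delage and Ye [4] let them vary in a confidence region. Li and Kwon [10], following Ben-Tal, Boyd, and Nemirovski [2], also admit moments outside the region and discount them by a penalty on their distance from it.

Li and Kwon give two tractability theorems. Their Theorem 2 evaluates the model in polynomial time when the two distances, one for the mean and one for the covariance, are fixed. Optimization over both distances is left to a direct search that relies on concavity. Their Theorem 3 is a semidefinite programming (SDP) reformulation, but it measures dispersion by the second moment about a fixed vector. That matrix is linear in the distribution, whereas the covariance is not. With the covariance, concavity fails, and minimization and maximization cannot be exchanged (Example 1 below).

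Later exact results mostly concern cases in which this difficulty is absent. The reformulations surveyed by Kuhn, Shafiee, and Wiesemann [9] use sets that are convex in the mean and the uncentered second moment. These include the Gelbrich balls of Nguyen, Shafiee, Filipović, and Kuhn [14]. Polytopes of means and covariances are treated in [6] and by Lotfi and Zenios [11] for value-at-risk and its conditional version, whose worst-case values are concave in the moments. The work closest to ours is that of Ding, Huang, and Wang [5]. They keep the covariance and study separable penalties and one particular coupled penalty, noting the difficulty of nonseparable ones. Their system for separable penalties is safe, but it can be conservative (Example 2).

We obtain three results for the covariance model with a convex piecewise-linear disutility. When applied to the model of [10], the first two require condition (N) of Section 2.2 on the matrix norm.

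- **The whole problem is solvable in polynomial time** for explicitly given penalties and under standard oracle assumptions (Theorem 1). This covers the penalty $k_1\gamma_1+k_2\gamma_2+k_3\|\gamma\|_2$ proposed in [10]. The evaluation problem of [10, Theorem 2] is a special case, for which (N) is not needed.
- **There is an exact conic reformulation** for every piecewise-linear penalty, of size linear in its number of vertices and edges (Theorem 2). This is our main result. The penalty may couple the two distances and may be nonconvex. We know of no earlier exact finite conic formulation, even for expected piecewise-linear disutility over a polytope of mean–covariance pairs.
- **There are limits to improving these results.** Dropping (N), or allowing implicitly given penalties, makes the problem NP-hard (Theorem 3). For $K$ joint scenarios and the disutility $|z|$, our $O(K^2)$ second-order cones are optimal in the worst case, up to a constant factor (Theorem 4).

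Section 2 sets up the model, and Section 3 contains the two solution methods and the hardness result. Section 4 treats joint scenarios and the lower bound. Section 5 works through an example.

## 2 A Penalized Mean–Covariance Model

A portfolio $x\in\mathcal X\subseteq\mathbb R^n$ earns $w^Tx$, where the return vector $w$ has law $Q$, mean $\mu(Q)$ and covariance $\Sigma(Q)$. The disutility is
$$G(z)=\max_{j=1,\dots,J}\{a_jz+b_j\},\qquad a_1<\dots<a_J,\quad J\ge2 .$$

### 2.1 Motivation

Let $\mu_c\subset\mathbb R^n$ and $\Sigma_c\subset\mathbb S^n_+$ be nonempty compact confidence regions, and measure distances from them in given norms. The model of [10, Section 2.2] is
$$(P_p)\qquad \min_{x\in\mathcal X}\ \sup_{0\le\gamma\le\hat a,\ Q}\Big\{\mathbb E_Q G(w^Tx)-r(\gamma):\ \operatorname{dist}(\mu(Q),\mu_c)\le\gamma_1,\ \operatorname{dist}(\Sigma(Q),\Sigma_c)\le\gamma_2\Big\}.$$

Two examples show why the usual duality arguments do not solve it. Both use the fact that the largest value of $\mathbb E|Z|$, for mean $m$ and variance $v$, is $\sqrt{m^2+v}$.

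*Example 1* Let $n=1$, $\mathcal X=[0,1]$, $G(z)=|z-1|$, $\mu_c=\Sigma_c=\{1\}$, $\hat a=(1,0)$ and $r=\|\cdot\|_1/4$. For given $x$ and $\gamma_1$ the adversary obtains
$$S(x,\gamma_1)=\sqrt{(1-x+\gamma_1x)^2+x^2}-\gamma_1/4 .$$
This is strictly convex in $\gamma_1$ if $x>0$, and strictly decreasing if $x=0$. A saddle point would therefore have $\gamma_1\in\{0,1\}$. The best reply to $\gamma_1=1$ is $x=0$, against which $\gamma_1=0$ is better. The best reply to $\gamma_1=0$ is $x=1/2$, against which $\gamma_1=1$ is better. Hence $\min\max S>\max\min S$.

Thus [10, Theorem 1], and the exchange based on it, fail when $\Sigma$ is the covariance. The reason is that the covariance of a mixture is not the mixture of the covariances.

*Example 2* Let $G(z)=|z|$ and $x=1$. Let the variance be $1$, and let the mean range over $[-1,1]$ without penalty. The worst-case value is $\sqrt2$. Formulation (9) of [10] and Theorem 3.1 of [5] (arXiv version) allow each piece of $G$ its own worst mean. Both give
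$$\inf_{t,\,z>0}\Big\{1+|t|+z+\frac{1+t^2}{4z}\Big\}=2 .$$

### 2.2 The General Model

Let $M_1,\dots,M_d\subset\mathbb R^n$ and $S_1,\dots,S_d\subset\mathbb S^n_+$ be nonempty compact sets. Let $\Gamma\subset\mathbb R^d_+$ be nonempty and compact, and let $r:\Gamma\to\mathbb R$ be bounded. With sums of sets taken in the sense of Minkowski, we study
$$(P)\qquad\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x)=\sup_{\gamma\in\Gamma,\ Q}\Big\{\mathbb E_QG(w^Tx)-r(\gamma):\ \mu(Q)\in\sum_i\gamma_iM_i,\ \ \Sigma(Q)\in\sum_i\gamma_iS_i\Big\}.$$
The function $\Phi$ is convex, being a supremum of convex functions.

For a probability vector $\pi\in\mathbb R^J$, let $\operatorname{sd}(\pi)$ be the standard deviation of a variable that equals $a_j$ with probability $\pi_j$. For $v\ge 0$ define
$$W(m,v)=\max_\pi\Big\{\sum_j\pi_j(a_jm+b_j)+\sqrt v\,\operatorname{sd}(\pi)\Big\}.\tag{1}$$
Let $W_{jj'}$ be the same maximum over the vectors $\pi$ supported on $\{j,j'\}$. The function $W$ is convex in $m$ and nondecreasing in $v$. It is Lipschitz in $m$ and in $\sqrt v$ with constant $\max_j|a_j|$.

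The next lemma collects known facts about fixed moments [13, 16, 21].

**Lemma 1** *(i) The supremum of $\mathbb E_QG(w^Tx)$ over the laws with mean $\mu$ and covariance $\Sigma$ is $W(\mu^Tx,x^T\Sigma x)$.*

*(ii) We have*
$$W(m,v)=\inf_{t,\ z>0}\Big\{\max_j(a_jt+a_j^2z+b_j)+\frac{(m-t)^2+v}{4z}\Big\}.\tag2$$
*The set $\mathcal W=\{(m,s,h):W(m,s^2)\le h\}$ consists of the points for which some $t\in\mathbb R$ and $y,z\ge0$ satisfy*
$$(m-t)^2+s^2\le4yz,\qquad a_jt+a_j^2z+b_j+y\le h\quad(j=1,\dots,J).\tag3$$

*(iii) Put $p=h-a_jm-b_j$, $q=h-a_{j'}m-b_{j'}$ and $\delta_{jj'}=|a_j-a_{j'}|/2$. Then $W_{jj'}(m,v)\le h$ if and only if $p,q\ge0$ and $\delta_{jj'}^2v\le pq$.*

*Proof* See Appendix A.1.

Introduce the extreme means and the largest volatility,
$$m_i^+(x)=\max_{\mu\in M_i}\mu^Tx,\qquad m_i^-(x)=\min_{\mu\in M_i}\mu^Tx,\qquad\sigma_i(x)=\max_{\Sigma\in S_i}\sqrt{x^T\Sigma x}.$$
Lemma 1(i), with the convexity and monotonicity of $W$, gives
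$$\Phi(x)=\max_\pm\ \sup_{\gamma\in\Gamma}\Big\{W\Big(\gamma^Tm^\pm(x),\ \sum_i\gamma_i\sigma_i(x)^2\Big)-r(\gamma)\Big\}.\tag4$$

To recover $(P_p)$, let $B_\mu$ and $B_\Sigma$ be the unit balls of its two norms, and consider the following condition.

**(N)** For every $x$, the maximum of $x^T\Delta x$ over $\Delta\in B_\Sigma$ is attained at some $\Delta\succeq0$.

Unitarily invariant norms satisfy (N), since $\Delta$ can be replaced by its matrix absolute value. So do their weighted versions $\|A\Delta A^T\|$ with $A$ invertible, such as the weighted spectral norm used in [10]. For an entrywise $\ell_p$ norm, Hölder's inequality shows that a matrix $yy^T$ attains the maximum.

Under (N), problem $(P_p)$ is the case $d=3$ of $(P)$ with
$$(M_i)=(B_\mu,\{0\},\mu_c),\qquad(S_i)=(\{0\},B_\Sigma\cap\mathbb S^n_+,\Sigma_c),\qquad\Gamma=[0,\hat a_1]\times[0,\hat a_2]\times\{1\}.$$
Indeed, for each $\gamma$ and $x$, both models let the mean and covariance vary independently. They allow the same means and the same largest portfolio variance.

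## 3 Solution Methods and Computational Tractability

### 3.1 Solution by Convex Programming with Oracles

We call a penalty *explicit* if $\Gamma$ lies in a known box and is given by a Boolean combination of polynomial inequalities, and
$$r(\gamma)=\sum_{i=1}^Ik_i\big(\max\{0,P_{i1}(\gamma),\dots,P_{iL}(\gamma)\}\big)^{1/e_i}.\tag5$$
Here the $P_{i\ell}$ are polynomials and the $e_i$ are positive integers. All coefficients, including those of $G$, are rational. The degrees and the $e_i$ are written in unary, while $I$ and $L$ are part of the input. The class includes sums of arbitrarily many ellipsoidal norms, $\ell_p$ norms with integer $p$, and polyhedral norms given by their facets.

We make the assumptions customary for the ellipsoid method.

- **(A1)** The set $\mathcal X$ is convex and compact and has a polynomial-time membership oracle. Its rational affine hull is known, as are an inner and an outer ball in that hull.
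- **(A2)** A bound on the sets $M_i,S_i$ is known. The values $m_i^\pm(x)$ and $\sigma_i(x)^2$ can be computed within $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

Assumption (A2) asks for linear optimization over the moment sets, which is what the separation oracles of [10] are used to provide.

**Theorem 1** *Fix $d$. For explicit penalties and under (A1) and (A2), one can find $x\in\mathcal X$ with $\Phi(x)\le\min_{\mathcal X}\Phi+\varepsilon$, and the optimal value within $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. In particular, this holds for $(P_p)$ under (N).*

*Proof* We use two results from real algebraic geometry [1, 18]. Fix the number of variables and write degrees in unary. Then a first-order sentence in rational polynomial inequalities can be decided in polynomial time. The sign vectors realized by a list of rational polynomials can also be enumerated in polynomial time.

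First we approximate $r$ within a given $\delta>0$. Let $2^b\ge1$ bound all $P_{i\ell}$ on the box, and choose $N\ge1$ with $3\cdot2^{-N}\sum_i|k_i|\le\delta$. On $[0,2^{-eN}]$, replace $y^{1/e}$ by $0$. On each remaining dyadic interval $[y_0/2,y_0]\subset[0,2^b]$, truncate
$$y^{1/e}=y_0^{1/e}\sum_{\ell\ge0}\binom{1/e}{\ell}\Big(\frac y{y_0}-1\Big)^\ell$$
at degree $N+b$, and round $y_0^{1/e}$ within $2^{-N}$. The $\ell$th term of the sum has modulus at most $2^{-\ell}$, so the error is at most $3\cdot2^{-N}$.

Which polynomial replaces each term of (5) is determined by the signs of $P_{i\ell}-P_{i\ell'}$ and of $P_{i\ell}$ minus the dyadic breakpoints. Enumerating these sign vectors splits $\Gamma$ into polynomially many sets $\Gamma'$. On each we have a polynomial $r'$ of polynomial size with $|r-r'|\le\delta$.

Next we evaluate $\Phi(x)$. In (4), replace $m^\pm(x)$ and $(\sigma_i(x)^2)_i$ by rational approximations $\tilde m$ and $\tilde v\ge0$. By the Lipschitz property of $W$, polynomially many bits keep the error below $\delta$. By (2), the statement that $W(\gamma^T\tilde m,\gamma^T\tilde v)-r'(\gamma)\ge\tau$ for some $\gamma\in\Gamma'$ reads
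$$\exists\gamma\in\Gamma'\ \ \forall t\ \ \forall z>0:\quad\bigvee_j\Big[4z\big(a_jt+a_j^2z+b_j-r'(\gamma)-\tau\big)+(\gamma^T\tilde m-t)^2+\gamma^T\tilde v\ge0\Big].$$
This sentence has $d+2$ variables. Bisection on $\tau$, for each $\Gamma'$ and each sign, gives $\Phi(x)$ within $3\delta$ in polynomial time.

Finally we minimize. By [8, Theorem 4.3.13], a convex function with such an evaluation procedure can be weakly minimized in polynomial time over a body satisfying (A1). That is, we obtain a point within $\delta$ of $\mathcal X$ that is $\delta$-optimal relative to the points lying $\delta$-deep in $\mathcal X$. A small contraction toward the center of the inner ball makes this point feasible, and moves a true minimizer $\delta$-deep. Since $\Phi$ has a Lipschitz constant of polynomial bit length, a $\delta$ of polynomial bit length gives accuracy $\varepsilon$. ∎

*Remark 1* Take $d=1$, $\Gamma=\{1\}$ and $r=0$. Let $M_1$ and $S_1$ be the means and covariances within distances $\bar\gamma_1$ and $\bar\gamma_2$ of the confidence regions. Then the value of $(P)$ is the quantity $\nu(\bar\gamma)$ of [10, Theorem 2], whether or not (N) holds.

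### 3.2 Solution by Conic Programming

We call a penalty *piecewise linear* if there are polytopes $\Gamma_1,\dots,\Gamma_T$ and affine functions $r_1,\dots,r_T$ with
$$\Gamma=\bigcup_t\Gamma_t,\qquad r(\gamma)=\min\{r_t(\gamma):\gamma\in\Gamma_t\}.$$
Such a penalty need not be convex or continuous, and $d$ is now arbitrary. Let $(\gamma^k,c_k)$, $k=1,\dots,K$, be the vertices of the polytopes $\{(\gamma,r_t(\gamma)):\gamma\in\Gamma_t\}$. Let $E$ be the set of pairs $\{k,l\}$ that form an edge of one of them.

We reduce the adversary's problem in three steps. The first restricts it to edges.

**Lemma 2** *Let $m,v,h$ be affine functions on a polytope, with $v\ge0$. If $W(m,v)\le h$ on all faces of dimension at most one, then $W(m,v)\le h$ on the polytope.*

*Proof* Each point lies in a slice $\{v=\text{const}\}$, on which $W(m,v)-h$ is convex. The vertices of the slice lie on faces of dimension at most one. ∎

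The second step reduces $G$ to pairs of its pieces. For $J\ge3$, the points $(a_j,a_j^2)$ are the vertices of a convex polygon. The least concave function on this polygon with values $b_j$ at the vertices is affine on each triangle of some triangulation by diagonals. Such a triangulation is read from the convex hull of the points $(a_j,a_j^2,b_j)$. Let $D$ be its set of $2J-3$ sides and diagonals, viewed as pairs of indices. For $J=2$, let $D=\{\{1,2\}\}$.

Any $\pi$ can be replaced by a vector supported on one triangle, with the same $\sum\pi_ja_j$ and $\sum\pi_ja_j^2$ and no smaller $\sum\pi_jb_j$. Hence, for $J\ge3$, the maximum in (1) is attained on a triangle.

**Lemma 3** *Let $m_\lambda,v_\lambda,h_\lambda$ be affine in $\lambda\in[0,1]$, with $v_\lambda\ge0$. Then $W(m_\lambda,v_\lambda)\le h_\lambda$ for all $\lambda$ if and only if this holds at $\lambda=0$ and $\lambda=1$, and*
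$$W_{jj'}(m_\lambda,v_\lambda)\le h_\lambda\qquad\text{for all }\lambda\in[0,1],\ \{j,j'\}\in D .$$

*Proof* Necessity follows from $W_{jj'}\le W$. For sufficiency we may assume $J\ge3$. Let $\lambda^*$ be the largest maximizer of $W(m_\lambda,v_\lambda)-h_\lambda$. We are done if $\lambda^*\in\{0,1\}$, so let it be interior.

Choose an optimal $\pi^*$ in (1) at $\lambda^*$, supported on a triangle. If $v_{\lambda^*}=0$, choose a unit vector. If $\pi^*$ has at most two positive entries, then $W=W_{jj'}$ at $\lambda^*$ for a pair in $D$, and we are done. It remains to exclude three positive entries with $v_{\lambda^*}>0$.

Let $c-ta-za^2$ be the polynomial in $a$ that takes the value $b_j$ at each of the three slopes. The probability vectors on the triangle near $\pi^*$ are parametrized by $u=\sum\pi_ja_j$ and $y=\operatorname{sd}(\pi)$. These range over a neighborhood of a point $(u^*,y^*)$ with $y^*>0$. The objective in (1) becomes
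$$c+(m-t)u+\sqrt v\,y-z(u^2+y^2).$$
Stationarity gives $\sqrt{v_{\lambda^*}}=2zy^*$ and $m_{\lambda^*}-t=2zu^*$. In particular $z>0$.

For $\lambda$ near $\lambda^*$, the choice $u=(m_\lambda-t)/(2z)$, $y=\sqrt{v_\lambda}/(2z)$ is therefore admissible. It yields
$$W(m_\lambda,v_\lambda)-h_\lambda\ \ge\ c+\frac{(m_\lambda-t)^2+v_\lambda}{4z}-h_\lambda,$$
with equality at $\lambda^*$. The right-hand side is a convex polynomial with a local maximum at $\lambda^*$, so it is constant. Points slightly to the right of $\lambda^*$ are then maximizers too, a contradiction. ∎

By Lemma 1(iii), the conditions that remain involve a single cone. Write $p_\lambda=(1-\lambda)p_0+\lambda p_1$ and $\Delta p=p_1-p_0$, and likewise for $q$. Define
$$\mathcal K=\big\{(p_0,q_0,s_0;\,p_1,q_1,s_1):\ p_i,q_i\ge0,\ \ (1-\lambda)s_0^2+\lambda s_1^2\le p_\lambda q_\lambda\ \ \forall\lambda\in[0,1]\big\}.$$
The third step removes the quantifier over $\lambda$. Put
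$$\mathcal K_\pm=\big\{(p_0,q_0,s_0;\,p_1,q_1,s_1):\ p_i,q_i\ge0,\ \ s_i^2\le p_iq_i\ \ (i=0,1),\ \ \pm\Delta p\ge0,\ \ \pm\Delta q\le0\big\}.$$
The next proof uses the two families of lines on the surface $v=pq$. Santana and Dey [19] earlier used lines on a quadric to obtain second-order cone descriptions of convex hulls.

**Lemma 4** $\mathcal K=\mathcal K_++\mathcal K_-$.

*Proof* Let $v_\lambda=(1-\lambda)s_0^2+\lambda s_1^2$ and
$$g(\lambda)=p_\lambda q_\lambda-v_\lambda=(1-\lambda)(p_0q_0-s_0^2)+\lambda(p_1q_1-s_1^2)-\lambda(1-\lambda)\Delta p\,\Delta q .$$
This identity shows that $\mathcal K_+\cup\mathcal K_-$ is exactly the part of $\mathcal K$ where $\Delta p\,\Delta q\le0$. For each $\lambda$, the condition defining $\mathcal K$ is a rotated second-order cone constraint. So $\mathcal K$ is a convex cone, and it contains $\mathcal K_++\mathcal K_-$.

Conversely, take a point of $\mathcal K$. The convex cone $\mathcal K_++\mathcal K_-$ contains the four coordinate rays of $p_0,p_1,q_0,q_1$. By compactness, we may therefore assume that none of these coordinates can be lowered without leaving $\mathcal K$. We may also assume $\Delta p\,\Delta q>0$. After exchanging the ends if necessary, $\Delta p>0$ and $\Delta q>0$. Then $g$ is strictly convex. Let $\lambda^*$ minimize it on $[0,1]$.

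We claim that $g(\lambda^*)=g'(\lambda^*)=0$. Otherwise, for some $c>0$, either $g(\lambda)\ge c\lambda$ on $[0,1]$ or $g(\lambda)\ge c(1-\lambda)$ on $[0,1]$. In the first case $p_1>0$, and lowering $p_1$ by $\epsilon$ subtracts only $\epsilon\lambda q_\lambda$ from $g$. In the second case $p_0>0$, and lowering $p_0$ subtracts only $\epsilon(1-\lambda)q_\lambda$. Either contradicts minimality.

With $\bar p=p_{\lambda^*}$, $\bar q=q_{\lambda^*}$ and $\Delta v=s_1^2-s_0^2$, the claim says
$$v_{\lambda^*}=\bar p\bar q,\qquad\Delta v=\bar q\,\Delta p+\bar p\,\Delta q .$$
If $\bar p=0$, then $\lambda^*=0$, $s_0=0$ and $s_1^2=p_1q_0$, so $q_1$ could be lowered to $q_0$. Hence $\bar p>0$, and likewise $\bar q>0$. Set $\theta=\bar q\,\Delta p/\Delta v\in(0,1)$. Then
$$p_\lambda=\theta\,\frac{v_\lambda}{\bar q}+(1-\theta)\bar p,\qquad q_\lambda=\theta\bar q+(1-\theta)\frac{v_\lambda}{\bar p},$$
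because in each equation the two sides are affine, agree at $\lambda^*$ and have the same slope. Thus
$$(p_i,q_i,s_i)=\theta\,\big(s_i^2/\bar q,\ \bar q,\ s_i\big)+(1-\theta)\,\big(\bar p,\ s_i^2/\bar p,\ s_i\big),\qquad i=0,1 .$$
The first summand has $\Delta q=0$ and the second has $\Delta p=0$. Both satisfy the endpoint inequalities, so both lie in $\mathcal K_+\cup\mathcal K_-$. ∎

We can now state the main result.

**Theorem 2** *Let the penalty be piecewise linear. Then $\Phi(x)\le\tau$ if and only if there are $m^+,m^-,\sigma\in\mathbb R^d$ and $s\in\mathbb R^K$ such that, for both signs,*
$$m_i^+\ge m_i^+(x),\qquad m_i^-\le m_i^-(x),\qquad\sigma_i\ge\sigma_i(x)\qquad(i=1,\dots,d),\tag6$$
$$s_k\ge\Big(\sum_i\gamma_i^k\sigma_i^2\Big)^{1/2},\qquad\big((\gamma^k)^Tm^\pm,\ s_k,\ \tau+c_k\big)\in\mathcal W\qquad(k=1,\dots,K),\tag7$$
$$\big(p^\pm_{kj},\,p^\pm_{kj'},\,\delta_{jj'}s_k;\ p^\pm_{lj},\,p^\pm_{lj'},\,\delta_{jj'}s_l\big)\in\mathcal K_++\mathcal K_-\qquad(\{k,l\}\in E,\ \{j,j'\}\in D),\tag8$$
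*where $p^\pm_{kj}=\tau+c_k-a_j(\gamma^k)^Tm^\pm-b_j$ and $\mathcal W$ is given by (3). Conditions (7) and (8) consist of $O((K+|E|)J)$ linear and second-order cone constraints, and do not depend on $n$.*

*Proof* Suppose $\Phi(x)\le\tau$. Choose equality in (6) and in the first part of (7). By (4) and $r\le r_t$ on $\Gamma_t$,
$$W\Big(\gamma^Tm^\pm,\sum_i\gamma_i\sigma_i^2\Big)\le\tau+r_t(\gamma)\qquad\text{for all }t\text{ and all }\gamma\in\Gamma_t .\tag9$$
At the vertices this gives (7). Along an edge $\{k,l\}$, the variance in (9) is $(1-\lambda)s_k^2+\lambda s_l^2$. So $W_{jj'}\le W$, Lemma 1(iii) and Lemma 4 give (8).

Conversely, suppose (6)–(8) hold. By Lemma 4, Lemma 1(iii) and Lemma 3, inequality (9) holds along each edge with $(1-\lambda)s_k^2+\lambda s_l^2$ as the variance. This variance is at least $\sum_i\gamma_i\sigma_i^2$, so (9) itself holds on every edge. It holds at every vertex by (7), and hence everywhere by Lemma 2.

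Since $\gamma\ge0$, condition (6) places both numbers $\gamma^Tm^\pm(x)$ in the interval $[\gamma^Tm^-,\gamma^Tm^+]$. It also gives $\sum_i\gamma_i\sigma_i(x)^2\le\sum_i\gamma_i\sigma_i^2$. As $W$ is convex in the mean and nondecreasing in the variance, (4) and (9) yield $\Phi(x)\le\tau$.

For the count, (7) uses $3K$ cones and $2KJ$ linear inequalities. Each of the $2|E|(2J-3)$ conditions in (8) uses four three-dimensional cones and four linear inequalities. ∎

**Corollary 1** *In $(P_p)$, assume (N), and let $r$ be affine on each triangle of a triangulation of $[0,\hat a]$ with $K$ vertices. Then $(P_p)$ is equivalent to minimizing $\tau$ subject to $x\in\mathcal X$, condition (6) with $d=3$, and $O(KJ)$ linear and second-order cone constraints. If $\mathcal X$, $\mu_c$, $\Sigma_c$ and the two norms are semidefinite representable, this is an SDP of polynomial size.*

*Proof* A planar graph has $|E|\le3K$, so Theorem 2 gives the first claim. The functions $m_i^+$, $-m_i^-$ and $\sigma_i$ are the support functions of $M_i$, $-M_i$ and $\{y:\ yy^T\preceq\Sigma\text{ for some }\Sigma\in S_i\}$. These sets are semidefinite representable. The support function of a nonempty such set has a semidefinite representation of polynomial size. This follows from conic duality under strict feasibility [3], and from Ramana's exact dual in general [17]. ∎

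*Remark 2* Suppose $\mu_c$ is an ellipsoid and $\Sigma_c=\{\Sigma:\theta_3\Sigma_0\preceq\Sigma\preceq\theta_2\Sigma_0\}$, as in [10]. With a fixed ellipsoidal norm for the mean and a weighted spectral norm for the covariance, (6) consists of second-order cone constraints. For polyhedral $\mathcal X$, Corollary 1 then gives an SOCP.

### 3.3 Limits of Tractability

For second moments, [10, Theorem 3] allows all semidefinite representable norms and penalties. For covariances, that generality is incompatible with polynomial-time solution unless P = NP.

**Theorem 3** *Let $G(z)=4\max\{0,|z|-1\}$ and let $\mathcal X$ be a single point. Computing the value of $(P_p)$ within $\varepsilon$, with $\varepsilon$ written in binary, is NP-hard in each of the following cases.*

*(a) $n=1$, the confidence regions are points, (N) holds, and $r$ is a norm whose epigraph is given as a projection of a polyhedron.*

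*(b) $n=2$, $r=2\|\cdot\|_\infty$, $\Sigma_c$ is given as a projection of a polytope, and the matrix norm is a fixed polyhedral norm that violates (N).*

*Proof* See Appendix A.2.

## 4 Variations and Extensions

### 4.1 Joint Scenarios for the Mean and Covariance

In $(P_p)$ the confidence region is a product. An investor may instead have $K$ scenarios $(\mu_k,\Sigma_k)$, each of which ties a mean to a covariance and carries a penalty $c_k$. The adversary chooses a probability vector $\gamma$, pays $\sum\gamma_kc_k$, and picks a law whose mean and covariance are $\sum\gamma_k(\mu_k,\Sigma_k)$. With all $c_k=0$, this is the worst-case expected disutility over a polytope of mean–covariance pairs.

**Corollary 2** *In the scenario model, the epigraph of $\Phi$ has an exact representation with $O(K^2J)$ linear and second-order cone constraints.*

*Proof* Apply Theorem 2 with $d=K$, $M_k=\{\mu_k\}$, $S_k=\{\Sigma_k\}$ and $\Gamma$ the unit simplex. ∎

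### 4.2 A Lower Bound on the Number of Cones

The quadratic growth in $K$ is not an artifact of our construction. A *representation with $R$ cones* of a set $C$ is a description of $C$ as a linear projection of
$$\tilde C=\{\zeta\in\mathcal A:\ u_i(\zeta)\in L_i,\ i=1,\dots,R\}.$$
Here $\mathcal A$ is a finite-dimensional affine space, the maps $u_i$ are affine, and the $L_i$ are second-order cones of any dimension. A linear inequality counts as a cone of dimension one.

**Theorem 4** *Let $G(z)=|z|$ and let $K$ be even. There is a scenario model with $K$ scenarios, $2K$ assets and penalties in $\{0,1\}$ for which every representation of $\{(x,\tau):\Phi(x)\le\tau\}$ has at least $K^2/4$ cones.*

*Proof* See Appendix A.3.

## 5 A Numerical Example

Consider $(P_p)$ with $n=1$, $x=1$, $G(z)=|z|$, $\mu_c=\{0\}$, $\Sigma_c=\{1/4\}$, $\hat a=(1,7)$ and $r(\gamma)=2\max\{|\gamma_1|,|\gamma_2|/7\}$. The diagonal cuts the box into two triangles on which $r$ is affine. The best vertex gives the adversary $\sqrt{33}/2-2\approx0.872$, so the vertex constraints (7) alone would return this value.

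By monotonicity, the worst case lies on the diagonal $\gamma=\lambda\hat a$, where the payoff is $\sqrt{\lambda^2+7\lambda+1/4}-2\lambda$. Since
$$(1+2\lambda)^2-(\lambda^2+7\lambda+1/4)=3(\lambda-1/2)^2,$$
the true value is $1$, attained at the midpoint. For $\tau=1$, constraint (8) on the diagonal is certified by
$$\Big(1,1,\tfrac12;\,2,4,\tfrac{\sqrt{29}}2\Big)=\tfrac5{14}\Big(\tfrac1{10},\tfrac52,\tfrac12;\,\tfrac{29}{10},\tfrac52,\tfrac{\sqrt{29}}2\Big)+\tfrac9{14}\Big(\tfrac32,\tfrac16,\tfrac12;\,\tfrac32,\tfrac{29}6,\tfrac{\sqrt{29}}2\Big).$$

## 6 Conclusion and Future Work

Under condition (N), the penalized model can be solved with the covariance itself, although the adversary's problem is nonconcave. Explicit penalties give a polynomial-time algorithm under oracle assumptions, and piecewise-linear penalties give an exact conic program. Theorem 3 of [10] concerns the second-moment model and remains the appropriate tool there.

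Two questions are left open. For curved penalties such as the Euclidean norm, we have a polynomial-time algorithm but no exact conic reformulation. Also, Theorem 4 concerns second-order cones only, and larger semidefinite blocks might give smaller formulations.

## A Appendix

### A.1 Proof of Lemma 1

(i) Put $m=\mu^Tx$ and $v=x^T\Sigma x$. The case $v=0$ is immediate, so let $v>0$. Let $Z$ be any variable with mean $m$ and variance $v$. Take an independent centered normal vector $\xi$ with covariance $\Sigma-\Sigma xx^T\Sigma/v$. Then $w=\mu+\Sigma x(Z-m)/v+\xi$ has moments $(\mu,\Sigma)$, and $w^Tx=Z$. So it suffices to maximize $\mathbb EG(Z)$ over such $Z$.

Let $j(Z)$ be the first index attaining $G(Z)$, and let $\pi$ be its law. By the Cauchy–Schwarz inequality,
$$\mathbb EG(Z)=\sum_j\pi_j(a_jm+b_j)+\operatorname{Cov}(a_{j(Z)},Z)\le W(m,v).$$
Conversely, given $\pi$ with $\operatorname{sd}(\pi)>0$, let $Z$ equal $m+\sqrt v\,(a_j-\sum_i\pi_ia_i)/\operatorname{sd}(\pi)$ with probability $\pi_j$. Then $\mathbb EG(Z)$ is at least the objective in (1). If $\operatorname{sd}(\pi)=0$, the same holds for every $Z$ by Jensen's inequality.

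(ii) The number $W(m,s^2)$ is the maximum of $mu+s\eta+\sum\pi_jb_j$ over probability vectors $\pi$ and reals $u,\eta$ with $u=\sum\pi_ja_j$ and $u^2+\eta^2\le\sum\pi_ja_j^2$. The uniform $\pi$ with $\eta=0$ is a Slater point, so the dual optimum is attained and there is no gap. With multipliers $t$ and $z\ge0$, the dual function is
$$\max_j(a_jt+a_j^2z+b_j)+\sup_{u,\eta}\{(m-t)u+s\eta-z(u^2+\eta^2)\}.$$
The supremum is the least $y\ge0$ with $(m-t)^2+s^2\le4yz$, or $+\infty$ if there is none. This gives (3). It also gives (2), since a finite value at $z=0$ is a limit of values with $z>0$.

(iii) By (1), $W_{jj'}(m,v)\le h$ means that $\pi p+(1-\pi)q\ge2\delta_{jj'}\sqrt{v\pi(1-\pi)}$ for all $\pi\in[0,1]$. This holds exactly when $p,q\ge0$ and $pq\ge\delta_{jj'}^2v$. ∎

### A.2 Proof of Theorem 3

We start from a polygon that touches a parabola only for solvable instances, a device due to Pardalos and Vavasis [15] and Matsui [12]. Take a PARTITION instance with positive integers $\omega_1,\dots,\omega_N$ of total $\Omega$. Let $\Pi$ be the set of points
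$$(X,Y)=\Big(\sum_i4^{-i}\xi_i,\ \ \sum_i16^{-i}\xi_i+2\sum_{i<j}4^{-i-j}y_{ij}\Big),$$
where $\xi\in[0,1]^N$, $\sum\omega_i\xi_i=\Omega/2$ and $\max\{0,\xi_i+\xi_j-1\}\le y_{ij}\le1$. The set $\Pi$ is nonempty, and on it $0<X<1/3$ and $0<Y<1/9$. We have
$$\xi_i\xi_j-y_{ij}\le\min\{\xi_i\xi_j,(1-\xi_i)(1-\xi_j)\}\le\xi_i(1-\xi_i),$$
and therefore $Y-X^2\ge\frac13\sum_i16^{-i}\xi_i(1-\xi_i)$.

Let $\eta=\min_\Pi(Y-X^2)$. If a partition exists, its indicator vector with $y_{ij}=\xi_i\xi_j$ gives $\eta=0$. Otherwise, rounding shows that every feasible $\xi$ has a coordinate at distance at least $1/(2\Omega)$ from $\{0,1\}$. Then $\eta\ge16^{-N}/(12\Omega)$. It suffices to build instances whose value is a constant minus $\eta$.

For the given $G$ we have $G(z)\le z^2$, with equality at $0$ and $\pm2$. A law on these three points with mean $m$ and variance $v$ exists when $2|m|\le m^2+v\le4$. Hence $W(m,v)=m^2+v$ whenever $|m|\le1$ and $1\le v\le3$.

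(a) Let $x=1$, $\mu_c=\{0\}$, $\Sigma_c=\{1\}$ and $\hat a=(1/3,1)$, with both distances measured by absolute values. Define
$$r(\gamma)=\min\{\lambda(\tfrac12+Y):\ \lambda\ge0,\ (X,Y)\in\Pi,\ |\gamma_1|\le\lambda X,\ |\gamma_2|\le\lambda\}.$$
This is a norm. Homogenizing the description of $\Pi$ describes its epigraph as a projection of a polyhedron of polynomial size. The value of $(P_p)$ is
$$1+\max_{\lambda\ge0,\ (X,Y)\in\Pi}\Big\{\min(\lambda X,\tfrac13)^2+\min(\lambda,1)-\lambda(\tfrac12+Y)\Big\}.$$
The expression in braces increases for $\lambda\le1$. It decreases for $\lambda\ge1$, because its first term has slope at most $2/9$. So $\lambda=1$ is optimal, and the value is $3/2-\eta$.

(b) Let $x=(1,0)$, $\mu_c=\{0\}$, $\hat a=(1/3,1/3)$ and $\Sigma_c=\{\operatorname{diag}(2-Y,X):(X,Y)\in\Pi\}$. Use the Euclidean norm for means and
$$\|\Delta\|=\max\{|\Delta_{11}+\Delta_{22}|,\ |\Delta_{22}|,\ |\Delta_{12}|\}$$
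for matrices. Since $r=2\|\cdot\|_\infty$, we may take $\gamma_1=\gamma_2=g$. Positive semidefiniteness and $\|\Delta\|\le g$ force $\Delta_{22}\ge-\min(g,X)$. The largest variance reachable from $\operatorname{diag}(2-Y,X)$ is thus $2-Y+g+\min(g,X)$, attained with a diagonal $\Delta$. The value of $(P_p)$ is
$$\max_{0\le g\le1/3,\ (X,Y)\in\Pi}\{2-Y+g^2+\min(g,X)-g\}.$$
The expression increases for $g\le X$ and decreases for $X\le g\le1/3$. So the value is $2-\eta$. ∎

### A.3 Proof of Theorem 4

As in the work of Fawzi [7] and Saunderson [20], we exploit the faces of the second-order cone. The fact we need is that the sum of two nonzero, nonparallel elements of such a cone is an interior point.

*The instance.* Write $x=(m_1,\dots,m_K,s_1,\dots,s_K)$, and choose the scenarios so that $\mu_k^Tx=m_k$ and $x^T\Sigma_kx=s_k^2$. Call half of them *low*, with $c_k=0$, and half *high*, with $c_k=1$. Put $p_k=\tau+c_k-m_k$ and $q_k=\tau+c_k+m_k$. The points $(x,\tau)$ correspond to the triples $(p,q,s)$ for which $p_k+q_k-2c_k$ does not depend on $k$. The epigraph $C$ is given by $p,q\ge0$ and
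$$\sum_k\gamma_ks_k^2\le(\gamma^Tp)(\gamma^Tq)\quad\text{for all probability vectors }\gamma .$$

Say that scenario $k$ *sits at* $(\alpha,\beta)\in(0,\infty)^2$ if $(p_k,q_k,s_k)=(\alpha,\beta,\sqrt{\alpha\beta})$. If every scenario sits somewhere, then
$$(\gamma^Tp)(\gamma^Tq)-\sum_k\gamma_ks_k^2=-\sum_{k<l}\gamma_k\gamma_l(p_k-p_l)(q_k-q_l).\tag{10}$$

A *pair* $e=(k,l)$ consists of a low $k$ and a high $l$. It is *horizontal at* $(\alpha,\beta)$ if $k$ sits at $(\alpha,\beta)$ and $l$ sits at $(\alpha+2,\beta)$. Such points of $C$ exist by (10): place all low scenarios with $k$ and all high ones with $l$.

*Step 1: assigning pairs to cones.* Fix a representation $\tilde C$ with $R$ cones. Let $Z_{ie}$ be the set of $(\alpha,\beta)$ such that $u_i=0$ at every point of $\tilde C$ at which $e$ is horizontal at $(\alpha,\beta)$. By the Tarski–Seidenberg theorem [1], these sets are described by the signs of finitely many nonzero polynomials.

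Choose $\kappa>0$ such that none of their top-degree forms vanishes at $(1,\kappa)$. For large $T$ and small $\rho\in(0,\kappa)$, none of the polynomials vanishes on the convex region
$$U=\{(\alpha,\beta):\ \alpha>T,\ |\beta-\kappa\alpha|<\rho\alpha\}.$$
Each $Z_{ie}$ therefore contains $U$ or is disjoint from it. Let $E_i$ be the set of pairs $e$ with $U\subseteq Z_{ie}$.

Fix $\beta$ so large that $(\beta,\kappa\beta)$, $(\alpha,\beta)$ and $(\alpha-2,\beta+2)$ lie in $U$ for every $\alpha$ in the interval
$$A=\big(\beta/\kappa,\ (\beta+2)^2/(\kappa\beta)\big).$$
This is possible because $\alpha=\beta/\kappa+O(1)$ on $A$.

*Step 2: a covering property.* Color the scenarios arbitrarily with two colors, and let $e=(k,l)$ be a monochromatic pair. We claim that $e$ belongs to some $E_i$ all of whose pairs are monochromatic.

Suppose not. For $\alpha\in A$, place the scenarios as follows.

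| | low | high |
|---|---|---|
| color of $e$ | $(\alpha,\beta)$ | $(\alpha,\beta+2)$ |
| other color | $(\alpha-2,\beta+2)$ | $(\alpha+2,\beta)$ |

By (10) this is a point of $C$. Let $\zeta_\alpha\in\tilde C$ project to it. Every pair with two colors is horizontal at a point of $U$. Each $E_i$ that contains $e$ contains such a pair, so
$$u_i(\zeta_\alpha)=0\quad\text{whenever }e\in E_i .\tag{11}$$

For each $i$ with $e\notin E_i$, some point of $\tilde C$ has $e$ horizontal at $(\beta,\kappa\beta)$ and $u_i\ne0$. By averaging, there is one point $\zeta^*\in\tilde C$ with $e$ horizontal at $(\beta,\kappa\beta)$ and $u_i(\zeta^*)\neq0$ for all these $i$.

Since $A$ is infinite, two distinct values $\alpha,\alpha'\in A$ have the same index set $H=\{i:\ u_i(\zeta_\alpha)\in\mathbb R_+u_i(\zeta^*)\}$. For $i\in H$, the vector $u_i(\zeta_{\alpha'})$ is a nonnegative multiple of $u_i(\zeta^*)$. For $i\notin H$, (11) gives $e\notin E_i$. Then $u_i(\zeta_\alpha)$ and $u_i(\zeta^*)$ are nonzero and nonparallel, so their sum is interior to $L_i$. It follows that
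$$\zeta=\frac{\zeta_\alpha+\zeta^*-\epsilon\zeta_{\alpha'}}{2-\epsilon}\in\tilde C\qquad\text{for small }\epsilon>0 .$$

Put $\theta=\sqrt{\alpha\kappa\beta}$ and $\lambda=(\theta-\beta)/2$, which lies in $(0,1)$ because $\alpha\in A$. With $p_\lambda=(1-\lambda)p_k+\lambda p_l$ and $q_\lambda$ defined likewise, consider the affine function
$$f=\theta p_\lambda+\alpha q_\lambda-2\sqrt\alpha\,\Big[(1-\lambda)\sqrt\beta\,s_k+\lambda\sqrt{\beta+2}\,s_l\Big].$$
On $C$, the square of the bracket is at most $\theta p_\lambda q_\lambda$, by the Cauchy–Schwarz inequality. Hence $f\ge0$ on $C$. Substitution gives
$$f(\zeta_\alpha)=0,\qquad f(\zeta^*)=\big(\theta-\sqrt{\alpha\kappa\beta}\big)^2=0,\qquad f(\zeta_{\alpha'})=\theta\big(\sqrt\alpha-\sqrt{\alpha'}\big)^2>0 .$$
So $f(\zeta)<0$, a contradiction. The claim is proved.

*Step 3: counting.* Identify each pair with its incidence vector in $\mathbb F_2^K$, and let $\rho_i$ be the rank of $E_i$. The sum of the low coordinates equals $1$ on every pair, so $|E_i|\le2^{\rho_i-1}$.

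Under a uniformly random coloring, a given pair is monochromatic with probability $1/2$. All pairs of $E_i$ are monochromatic with probability $2^{-\rho_i}$. By Step 2, each of the $K^2/4$ pairs $e$ satisfies $\frac12\le\sum_{i:\,e\in E_i}2^{-\rho_i}$. Summing over $e$ gives
$$\frac{K^2}8\le\sum_{i=1}^R|E_i|\,2^{-\rho_i}\le\frac R2 .\qquad∎$$

## References

1. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
2. Ben-Tal, A., Boyd, S., Nemirovski, A.: Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. Math. Program. 107 (2006)
3. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM (2001)
4. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. 58 (2010)
5. Ding, K., Huang, N., Wang, L.: Globalized distributionally robust optimization problems under the moment-based framework. arXiv:2008.08256
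6. El Ghaoui, L., Oks, M., Oustry, F.: Worst-case value-at-risk and robust portfolio optimization: a conic programming approach. Oper. Res. 51 (2003)
7. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. 175 (2019)
8. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
9. Kuhn, D., Shafiee, S., Wiesemann, W.: Distributionally robust optimization. Acta Numer. 34 (2025)
10. Li, J.Y., Kwon, R.H.: Portfolio selection under model uncertainty: a penalized moment-based optimization approach. J. Glob. Optim. 56 (2013)
11. Lotfi, S., Zenios, S.A.: Robust VaR and CVaR optimization under joint ambiguity in distributions, means, and covariances. Eur. J. Oper. Res. 269 (2018)
12. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. 9 (1996)
13. Natarajan, K., Sim, M., Uichanco, J.: Tractable robust expected utility and risk models for portfolio optimization. Math. Finance 20 (2010)
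14. Nguyen, V.A., Shafiee, S., Filipović, D., Kuhn, D.: Mean-covariance robust risk measurement. arXiv:2112.09959
15. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. 1 (1991)
16. Popescu, I.: Robust mean-covariance solutions for stochastic optimization. Oper. Res. 55 (2007)
17. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. Math. Program. 77 (1997)
18. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. J. Symb. Comput. 13 (1992)
19. Santana, A., Dey, S.S.: The convex hull of a quadratic constraint over a polytope. SIAM J. Optim. 30 (2020)
20. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. 30 (2020)
21. Scarf, H.: A min-max solution of an inventory problem. In: Studies in the Mathematical Theory of Inventory and Production. Stanford University Press (1958)
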